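# Sample-wise second-moment and high-probability generalization bounds for black-box learning algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The $f$-CMI theorem of Harutyunyan, Raginsky, Ver Steeg and Galstyan bounds the mean generalization gap by the information that predictions carry about one train/test selector at a time. Its bound on the squared gap needs the information about all $n$ selectors jointly. We show that one selector at a time suffices for second-moment and high-probability bounds as well, provided the predictor is also evaluated on other examples. With $O(n)$ evaluations, the root mean squared gap is at most the square root of the average information per selector, in bits, plus $O(n^{-1/2})$. The leading constant is optimal, and our results imply the earlier second-moment bound with smaller constants. We determine up to constant factors the effect of using fewer evaluations, and we answer the question on single-pair predictions left open in that work.

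## 1 Introduction

A learning algorithm whose output says little about its training set cannot overfit much. Xu and Raginsky [19] expressed this principle through mutual information. Steinke and Zakynthinou [16] gave a version in which $n$ random bits select the training set from $n$ pairs of examples. Harutyunyan et al. [7] then replaced the output of the algorithm by its predictions. Their functional conditional mutual information ($f$-CMI) bound applies to any learning method, and it is tightest when information is measured about a single selector.

That sample-wise bound controls only the signed mean of the generalization gap, which can vanish even when every run has a large gap. For the squared gap, [7] uses the joint information about all selectors, which can be far larger. Later work [8] showed that several sample-wise quantities cannot control the squared gap or its tails at all. The positive results of [8] bound the squared gap by the *square root* of the information, whereas the joint bound is linear in it.

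We obtain sample-wise bounds that are linear in the information. The argument rests on one observation. The population risk and the average loss over both halves of the supersample together determine the gap up to the error of an ordinary test set, and neither requires knowing the selectors.

We first use this to strengthen the weight-based bounds (Sec. 2). We then prove our main theorem, which needs only predictions, together with matching lower bounds (Sec. 3). As a consequence, the leading constant in the second-moment bound of [7] drops from $8$ to the optimal value $1/\log 2$. Section 3 also settles the open question stated after Thm. 3.2 of [7]. In Sec. 4 we apply the results to an algorithm for which the joint bound is vacuous, to algorithms with small empirical risk, and to stable algorithms.

## 2 Weight-based generalization bounds

This section fixes notation, states the lemma behind our main result, and illustrates it for algorithms that output weights. Proofs are in Appendix A.

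**Preliminaries.** Logarithms are natural, and $\|X\|_2=(\mathbb E X^2)^{1/2}$. Let $\tilde Z=(\tilde Z_{i,c})_{i\in[n],c\in\{0,1\}}$ consist of $2n$ i.i.d. examples $\tilde Z_{i,c}=(\tilde X_{i,c},\tilde Y_{i,c})$ from $\mathcal D$. Let $S$ be uniform on $\{0,1\}^n$ and let $R$ be a random seed, with $\tilde Z,S,R$ independent. The training set is $\tilde Z_S=(\tilde Z_{i,S_i})_{i\in[n]}$.

A learning algorithm is a measurable map $f$, where $f(z,x,r)$ is the prediction at $x$ after training on $z$ with seed $r$. Throughout, the loss $\ell(\hat y,y)$ takes values in $[0,1]$. Write $F_{i,c}=f(\tilde Z_S,\tilde X_{i,c},R)$, $F_i=(F_{i,0},F_{i,1})$, $F=(F_i)_{i\in[n]}$, and

$$\Lambda_{i,c}=\ell(F_{i,c},\tilde Y_{i,c}),\qquad \Delta_i=\Lambda_{i,1}-\Lambda_{i,0},\qquad \epsilon_i=1-2S_i .$$

The population, empirical and test risks are

$$\mathcal L=\mathbb E_{(X,Y)\sim\mathcal D}\,\ell(f(\tilde Z_S,X,R),Y),\qquad \mathcal L_{\rm emp}=\frac1n\sum_i\Lambda_{i,S_i},\qquad \mathcal L_{\rm test}=\frac1n\sum_i\Lambda_{i,1-S_i}.$$

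The generalization gap is $g=\mathcal L-\mathcal L_{\rm emp}$, and the test-set error is $\eta=\mathcal L-\mathcal L_{\rm test}$. We use both their difference and their sum:

$$G=g-\eta=\frac1n\sum_i\epsilon_i\Delta_i,\qquad H=g+\eta=2\mathcal L-\frac1n\sum_i(\Lambda_{i,0}+\Lambda_{i,1}).\tag{1}$$

Supersample arguments usually work with $G$. The statistic $H$ is just as close to $g$, and it can be computed without the selectors.

**Definition 2.1.** A *pilot with noise level* $s\ge0$ is a random variable $T=H+\nu$ such that $\mathbb E[e^{\lambda\nu}\mid\tilde Z,S,R]\le e^{\lambda^2s/2}$ for all $\lambda\in\mathbb R$. An *observer with noise level* $s$ is a tuple of random variables $(C,V_1,\dots,V_n)$ such that $C$ determines such a pilot and each $V_i$ determines $(C,\Delta_i)$. For an observer we set

$$I_i=I(V_i;S_i),\qquad \bar I=\frac1n\sum_i I_i,\qquad a_i=\big|\mathbb E[\epsilon_i\mid V_i]\big|,\qquad B=\frac1n\sum_i\mathbb E[a_i\mid C].$$

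Thus $a_i$ is the posterior advantage in guessing the single bit $S_i$. It satisfies $I_i=\mathbb E\,\phi(a_i)$, where

$$\phi(a)=\tfrac{1+a}2\log(1+a)+\tfrac{1-a}2\log(1-a).$$

**Lemma 1.** *Consider an observer with noise level $s$. Let $b=\|B\|_2$, $w=\frac1{2n}+s$ and $\delta\in(0,1)$. Then $b\le\frac1n\sum_i\sqrt{2I_i}$, and*

$$\|g\|_2\le\sqrt{\frac{\bar I}{\log2}}+\frac2{\sqrt n}+\frac32\sqrt s,\tag{2}$$

$$\mathbb E g^2\le\frac1{4n}+b^2+\min\{b\sqrt w,\ w\}.\tag{3}$$

*With probability at least $1-\delta$,*

$$|g|\le B+\Big(\frac3{2\sqrt n}+2\sqrt s\Big)\sqrt{2\log(2/\delta)}.\tag{4}$$

*With probability at least $1-\delta$ over the training set,*

$$\big|\mathbb E[g\mid\tilde Z_S]\big|\le\mathbb E[B\mid\tilde Z_S]+\sqrt{2(1/n+s)\log(2/\delta)}.\tag{5}$$

Suppose now that the algorithm outputs weights $W=A(\tilde Z_S,R)$ that determine the predictor. The following bounds are known.

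**Theorem 2.1** (Steinke and Zakynthinou [16]; Harutyunyan, Ver Steeg and Galstyan [8, appendix]).

$$\mathbb E g^2\le\frac{3I(W;S\mid\tilde Z)+2}{n},\qquad \mathbb E g^2\le\frac5{2n}+\frac2n\sum_i\mathbb E_{\tilde z\sim\tilde Z}\sqrt{2I(W;S_i\mid\tilde Z=\tilde z)}.\tag{6}$$

The first bound is linear in the information but uses all selectors jointly. The second is sample-wise but loses a square root. Since $(W,\tilde Z)$ determines $H$, Lemma 1 removes both drawbacks.

**Theorem 2.2.** *Let $I_i=I(W;S_i\mid\tilde Z)$. Let $\imath_i=\log\big(2P_{S_i\mid W,\tilde Z}(S_i)\big)$ be the corresponding information density. Then*

$$\|g\|_2\le\min\Bigg\{\sqrt{\frac{\bar I}{\log 2}}+\frac2{\sqrt n},\ \ \frac1n\sum_i\sqrt{2I_i}+\frac1{2\sqrt n}\Bigg\},\tag{7}$$

*and with probability at least $1-\delta$,*

$$|g|\le\frac1n\sum_i\big|e^{\imath_i}-1\big|+3\sqrt{\frac{\log(2/\delta)}{2n}}.\tag{8}$$

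The quantity $\frac1n\sum_i\sqrt{2I_i}$ is the bound of Haghifam et al. [6] on $|\mathbb E g|$. By (7), it also bounds the root mean square once $1/(2\sqrt n)$ is added.

For this observer, (3) is always at most half of the second bound in (6). Indeed, $b^2\le\mathbb E B$ and $\mathbb E[a_i\mid\tilde Z=\tilde z]\le\sqrt{2I(W;S_i\mid\tilde Z=\tilde z)}$.

The impossibility results of [8] do not apply here. They concern observers who see a single example, a single pair, or the losses on a single pair, and such observers need not have a pilot.

## 3 Functional conditional mutual information with additional queries

We now assume access to predictions only. Write $f\text{-CMI}=I(F;S\mid\tilde Z)$. Our starting point is the main theorem of [7].

**Theorem 3.1** (Harutyunyan et al. [7], Thm. 3.1). *If $U$ is an independent, uniformly random subset of $[n]$ of size $m\ge 1$, then*

$$|\mathbb E g|\le\mathbb E_{\tilde z\sim\tilde Z,\,u\sim U}\sqrt{\tfrac2m I(F_u;S_u\mid\tilde Z=\tilde z)},$$

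*and*

$$\mathbb E g^2\le\frac8n\,(f\text{-CMI}+2).\tag{9}$$

The first bound is smallest at $m=1$, while (9) corresponds to $m=n$. In both, the pairs on which the predictor is evaluated are exactly those whose selectors are measured. We separate these two roles.

**Definition 3.1.** Let $0\le m\le n$ and $k\ge0$. Let $U$ be a uniformly random subset of $[n]$ of size $m$ and let $Z'\sim\mathcal D^k$, both independent of everything else. Let $F'$ be the predictions of the trained model on the inputs of $Z'$. Define

$$f\text{-CMI}^{m,k}_i=I\big(F_i,F_U,F';\,S_i\mid\tilde Z,Z',U\big).$$

Like the unused half of the supersample, the *reference examples* $Z'$ exist only in the analysis. No other selector is revealed or conditioned on. For $m=k=0$ we recover the single-pair quantity of [7]. For parametric methods, data processing gives $f\text{-CMI}_i^{m,k}\le I(W;S_i\mid\tilde Z)$.

**Theorem 3.2 (main theorem).** *For any algorithm and data distribution, make either of the following choices.*

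* *(Predictions.) Take $m,k\ge1$, $C=(\tilde Z,Z',U,F_U,F')$ and $V_i=(C,F_i)$. Then $I_i=f\text{-CMI}^{m,k}_i$. Set $s=\frac1k+\frac{\mathbf 1\{m<n\}}m$.*
* *(Two numbers.) Take any pilot $T$ with noise level $s$, $C=T$ and $V_i=(\Delta_i,T)$. Then $I_i=I(\Delta_i,T;S_i)$.*

*Then (2)–(5) hold. In particular,*

$$\|g\|_2\le\sqrt{\frac1{n\log 2}\sum_{i=1}^n I_i}+\frac2{\sqrt n}+\frac32\sqrt s,\tag{10}$$

$$\mathbb E g^2\le\Big(\frac1n\sum_{i=1}^n\sqrt{2I_i}\Big)^2+\frac3{4n}+s,\tag{11}$$

*and with probability at least $1-\delta$,*

$$|g|\le\frac1n\sum_{i=1}^n\mathbb E[a_i\mid C]+\Big(\frac3{2\sqrt n}+2\sqrt s\Big)\sqrt{2\log(2/\delta)}.$$

With $m=k=n$, the remainder in (10) is $3.5/\sqrt n$. The second choice keeps a useful feature of [7]: each information term is measured between a low-dimensional variable and one bit.

Predictions on reference examples may reveal information that $F$ does not. One suitably noisy pilot reveals very little, however, and this yields a direct comparison with (9).

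**Corollary 1.** *Let $T^*=H+\nu$, where $\nu\sim\mathcal N(0,1/n)$ is independent of everything else. Put $J=\sum_iI(\Delta_i,T^*;S_i)$ and $K=I(\Delta_1,\dots,\Delta_n;S)\le f\text{-CMI}$. Then*

$$J\le K+\tfrac12\log(3K+3).$$

*Consequently, for every algorithm,*

$$\mathbb E g^2\le\frac{2J+7/4}n\le\frac13\cdot\frac8n(f\text{-CMI}+2),\tag{12}$$

$$\|g\|_2\le\sqrt{\frac{K}{n\log2}}+\frac9{2\sqrt n}\le\sqrt{\frac{f\text{-CMI}}{n\log2}}+\frac9{2\sqrt n}.\tag{13}$$

So the sample-wise bound in (12) never exceeds a third of (9). Inequality (13) involves the same quantity as (9), with leading constant $1/\log2\approx1.44$. The corresponding constants are $8$ in (9) and $3$ in (6). Tuning the exponential-moment argument behind those bounds gives $2$.

**Proposition 1 (the constants are optimal).**

1. *For every $n$ and $p\in[0,1]$, some algorithm has $\mathbb E g^2=p$, $f\text{-CMI}=np\log2$, and $f\text{-CMI}_i^{m,k}=p\log2$ for all $i,m,k$. Hence the leading terms of (10) and (13) are attained at every information level.*
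2. *For every $n$, some algorithm attains equality in (3) with $b=0$.*
3. *For every $c<3$, inequality (8) with $c$ in place of $3$ fails for some $n$, $\delta$, distribution and algorithm.*

We next determine how the guarantee depends on the number of evaluations. For $\kappa>0$, let $\Gamma(n,m,k,\kappa)$ be the supremum of $\mathbb E g^2$ over all distributions, losses and algorithms with $\frac1n\sum_i f\text{-CMI}^{m,k}_i\le\kappa$.

**Theorem 3.3.** *Let $0\le m\le n$, $k\ge0$, $\kappa>0$ and $r=\min\{m,k\}$. With the convention $\kappa/0=\infty$,*

$$\frac1{60}\min\Big\{1,\frac1n+\kappa+\sqrt{\frac\kappa r}\Big\}\le\Gamma(n,m,k,\kappa)\le3\min\Big\{1,\frac1n+\kappa+\sqrt{\frac\kappa r}\Big\}.$$

*The lower bound holds already for binary classification with the 0-1 loss.*

Both kinds of additional query are therefore necessary. If either is absent, no bound tends to zero with $\kappa$ and $1/n$. One additional pair and one reference example give the rate $1/n+\sqrt\kappa$. For $1/n\le\kappa\le1$, the linear rate $O(\kappa)$ holds exactly when $r=\Omega(1/\kappa)$.

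For classification, the bound is also tight for individual algorithms.

**Proposition 2.** *Suppose that $\ell\in\{0,1\}$ and that the law of the predictor does not depend on the order of the training examples. For $C=T^*$ and $V_i=(\Delta_i,T^*)$,*

$$b^2-\frac1{4n}\le\mathbb E g^2\le b^2+\frac7{4n}.$$

**Remark 1.** A pilot is itself an estimate of the gap, so these results do not estimate the gap more cheaply than a test set does. They show that overfitting in a run forces a leak about individual selectors in that run. Any upper bound on that leak, such as a bound on $I(W;S_i\mid\tilde Z)$, can then be used without computing a pilot.

Finally, Thm. 3.2 of [7] deduces from (9) that $\mathbb E g^2\le\frac8n\big(\sum_iI(F;S_i\mid\tilde Z,S_{-i})+2\big)$. The authors ask whether $F$ can be replaced by $F_i$, that is, whether

$$\mathbb E g^2\le\frac8n(\mathcal E+2),\qquad\text{where }\ \mathcal E=\sum_iI(F_i;S_i\mid\tilde Z,S_{-i}).\tag{14}$$

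The only obstruction turns out to be the variance of the gap over the seed.

**Theorem 3.4.** *Every algorithm satisfies*

$$\mathbb E\big(\mathbb E[g\mid\tilde Z_S]\big)^2\le\frac{6\,\mathcal E+3/4}{n}.$$

*In particular, (14) holds for all deterministic algorithms. For every $n$ there is a randomized algorithm with $\mathcal E=0$ and $g^2=1$ almost surely, so (14) fails in general when $n>16$.*

Applying the first statement for each fixed seed shows that (14) holds for all algorithms if the information terms are also conditioned on $R$.

## 4 Applications

### 4.1 Algorithms that store only joint information

Let $n$ be even and $d=n/2$. Let the inputs be uniform on $\mathbb F_2^d$, let all labels be zero, and use the 0-1 loss. Consider the deterministic algorithm that outputs the sum $W\in\mathbb F_2^d$ of its training inputs and predicts $\langle W,x\rangle$.

Given $\tilde Z$, we have $W=\text{const}+\sum_jS_jD_j$, where the vectors $D_j=\tilde X_{j,0}+\tilde X_{j,1}$ are i.i.d. uniform. By a union bound over hyperplanes, $q$ such vectors fail to span $\mathbb F_2^d$ with probability at most $2^{d-q}$.

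If $(D_j)_{j\in[n]}$ spans, then $W$ is conditionally uniform and is determined by $F$. Hence

$$f\text{-CMI}\ge(1-2^{-n/2})\,\tfrac n2\log2,$$

and (9) is vacuous.

If $(D_j)_{j\ne i}$ spans, then $W$ is conditionally independent of $S_i$. Hence $f\text{-CMI}_i^{m,k}\le I(W;S_i\mid\tilde Z)\le2^{1-n/2}\log2$, and (7) gives

$$\|g\|_2\le\frac1{2\sqrt n}+2^{1-n/4}.$$

The prediction-based bound (11) with $m=k=n$ likewise gives $\mathbb Eg^2=O(1/n)$.

### 4.2 Algorithms with small empirical risk

The proof of Lemma 1 also transfers Bernstein's inequality from the test set to the gap. This gives a sample-wise high-probability bound with a fast rate.

**Corollary 2.** *In the setting of Thm. 2.2, let $\hat I=\frac1n\sum_i\mathrm{KL}(P_{S_i\mid W,\tilde Z}\,\|\,P_{S_i})$, so that $\mathbb E\hat I=\bar I$. With probability at least $1-\delta$,*

$$\mathcal L\le\frac94\mathcal L_{\rm emp}+8\hat I+\frac{39\log(2/\delta)}n.$$

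### 4.3 Self-stable deterministic algorithms

Let $Z\sim\mathcal D^n$, and let $Z^{(i)}$ be $Z$ with its $i$-th example resampled. Following [7], a deterministic algorithm with predictions in $\mathbb R^d$ is $\beta$ *self-stable* if $\mathbb E\|f(Z,X_i)-f(Z^{(i)},X_i)\|^2\le\beta^2$ for all $i$.

For a loss that is $\gamma$-Lipschitz in the prediction, Thm. 4.2 of [7] gives

$$\mathbb E g^2\le\frac{32}n+12^{3/2}\sqrt d\,\gamma\sqrt{2\beta^2+n\beta_1^2+n\beta_2^2},$$

where $\beta_1,\beta_2$ are two further stability parameters. Lemma 3, which underlies Thm. 3.4, immediately gives

$$\mathbb E g^2\le\frac3{4n}+3\gamma^2\beta^2 .$$

This is the rate of Feldman and Vondrák [4] for uniformly stable algorithms, here under self-stability alone.

## 5 Related Work

Sample-wise information bounds were introduced by Bu et al. [2] and carried to the supersample setting in [6, 22]. The $f$-CMI bound on the mean has since been refined using losses [10], loss differences [17], other divergences including the Hellinger distance [18], and more general supersamples [15]. Some of these refinements are exactly tight [3, 15], and we claim no improvement for the signed mean. We take the use of $\Delta_i$ from Wang and Mao [17]. Frey et al. [5] give block-wise bounds in expectation. Yueksel [21] shows that accuracy can force even loss-difference information to be large.

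Earlier second-moment bounds that are linear in the information use the whole selector vector [7, 16], as do the high-probability supersample bounds of [9, 10, 14]. The closest work is [8]. It contains the second bound of (6), pairwise bounds with the same square-root dependence, and impossibility results corresponding to the case $m=0$ of Thm. 3.3. Our lower bounds use its idea of moving all training losses together in a random direction. The constant $1/\log 2$ appears in [16] for the expected risk of interpolating algorithms.

Comparing a sample quantity with its posterior mean resembles the analysis of differential privacy by Jung et al. [12]. The proof of (2) uses an entropy inequality of Lin [13] and the factorization behind Le Cam's comparison of total variation and Hellinger distance. Lemma 3 adapts the covariance arguments of [1, 4]. Yeom et al. [20] relate the expected gap to the expected advantage of a membership attack, and (8) is a counterpart for a single training run.

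## A Additional statements and proofs

We begin with elementary bounds on $\phi$. The last one is due to Lin [13].

**Lemma 2.** *For $a\in[0,1]$, we have $a^2/2\le\phi(a)\le a^2\log2$ and $\phi(a)\ge(1-\sqrt{1-a^2})\log2$.*

*Proof.* We have $\phi(a)/\log2=\sum_{j\ge1}c_ja^{2j}$ and $1-\sqrt{1-a^2}=\sum_{j\ge1}d_ja^{2j}$, where

$$c_j=\frac1{2j(2j-1)\log2},\qquad d_j=\frac{\binom{2j}j}{4^j(2j-1)}.$$

Both sequences are positive and sum to one. The first two inequalities follow.

The ratio $d_j/c_j$ is increasing, since consecutive ratios differ by the factor $(2j+1)/(2j)$. So for some $j_0$, the difference $c_j-d_j$ is nonnegative for $j\le j_0$ and nonpositive for $j>j_0$. Therefore $\sum_j(c_j-d_j)a^{2j}\ge a^{2j_0}\sum_j(c_j-d_j)=0$. ∎

### A.1 Proof of Lemma 1

Let $\mathcal F=\sigma(\tilde Z_S,S,R)$. The gap $g$ is $\mathcal F$-measurable. Given $\mathcal F$, the test losses $\Lambda_{i,1-S_i}$ are i.i.d. in $[0,1]$ with mean $\mathcal L$. Using Hoeffding's lemma for the last claim,

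$$\mathbb E[\eta\mid\mathcal F]=0,\qquad\mathbb E[g\eta]=0,\qquad v:=\mathbb E\eta^2\le\frac1{4n},\qquad\mathbb E e^{\lambda\eta}\le e^{\lambda^2/(8n)}.\tag{15}$$

Let $T=H+\nu$ be the pilot determined by $C$. Its definition implies $\mathbb E[\nu\mid\tilde Z,S,R]=0$ and $\mathbb E\nu^2\le s$.

Put $\mu=\mathbb E[G\mid C]$. Since $V_i$ determines $(C,\Delta_i)$,

$$\mu=\frac1n\sum_i\mathbb E\big[\Delta_i\,\mathbb E[\epsilon_i\mid V_i]\,\big|\,C\big],\qquad\text{so}\qquad|\mu|\le B.\tag{16}$$

By Minkowski's and Jensen's inequalities and Lemma 2, $b\le\frac1n\sum_i\|a_i\|_2\le\frac1n\sum_i\sqrt{2I_i}$.

**Proof of (3).** Let $y=\mathbb E g^2-v$ and $u=\|\mu\|_2$. By (1) and (15),

$$\mathbb E[GT]=\mathbb E[(g-\eta)(g+\eta)]=y,\qquad \mathbb E T^2=\mathbb E g^2+v+\mathbb E\nu^2\le y+w.$$

As $T$ is a function of $C$, we obtain $y=\mathbb E[\mu T]\le u\sqrt{y+w}$. If $y>0$, squaring and solving the quadratic gives

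$$y\le\frac{u^2}2+\sqrt{\frac{u^4}4+u^2w}\le u^2+\min\{u\sqrt w,w\}.$$

The same bound is trivial if $y\le0$. Since $u\le b$ and $v\le1/(4n)$, this proves (3).

It also gives $\mathbb E g^2\le u^2+u\sqrt w+\frac1{4n}\le\big(u+\frac12\sqrt{1/n+s}\big)^2$. Hence

$$\|g\|_2\le\|\mu\|_2+\frac1{2\sqrt n}+\frac{\sqrt s}2.\tag{17}$$

**Proof of (4) and (5).** Conditioning the identity $T-G=2\eta+\nu$ on $C$ gives $T-\mu=\mathbb E[2\eta+\nu\mid C]$. Since $g=T-\eta-\nu$,

$$g-\mu=\mathbb E[2\eta+\nu\mid C]-(\eta+\nu).\tag{18}$$

For any real $c$, conditioning on $(\tilde Z,S,R)$ and using (15) shows that $c\eta+\nu$ is centered and $\sqrt{c^2/(4n)+s}$-subgaussian. Conditional expectation preserves this property, by Jensen's inequality. Subgaussian parameters add under sums, by Hölder's inequality. So $g-\mu$ is centered and subgaussian with parameter

$$\sqrt{1/n+s}+\sqrt{1/(4n)+s}\le\frac3{2\sqrt n}+2\sqrt s .$$

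The Chernoff bound and (16) give (4).

Because $\mathbb E[\eta+\nu\mid\tilde Z_S]=0$, identity (18) also shows that $\mathbb E[g-\mu\mid\tilde Z_S]$ is centered and $\sqrt{1/n+s}$-subgaussian. This gives (5).

**Proof of (2).** Split $G=p-q$, where $p=\frac1n\sum_i(\epsilon_i\Delta_i)_+$ and $q=\frac1n\sum_i(-\epsilon_i\Delta_i)_+$. Put $P=\mathbb E[p\mid C]$ and $Q=\mathbb E[q\mid C]$. Then

$$|\mu|=\big|\sqrt P-\sqrt Q\big|\cdot\big(\sqrt P+\sqrt Q\big).\tag{19}$$

We bound the first factor by information and show that the second is not much larger than one.

*First factor.* Let $P_i=\mathbb E[(\epsilon_i\Delta_i)_+\mid V_i]$ and $Q_i=\mathbb E[(-\epsilon_i\Delta_i)_+\mid V_i]$. These are the two numbers $|\Delta_i|(1\pm a_i)/2$ in some order. By Lemma 2,

$$\big(\sqrt{P_i}-\sqrt{Q_i}\big)^2=|\Delta_i|\Big(1-\sqrt{1-a_i^2}\Big)\le\frac{\phi(a_i)}{\log2}.$$

The function $(x,y)\mapsto(\sqrt x-\sqrt y)^2$ is convex, and $(P,Q)=\frac1n\sum_i\mathbb E[(P_i,Q_i)\mid C]$. Hence

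$$\mathbb E\big(\sqrt P-\sqrt Q\big)^2\le\bar I/\log2.\tag{20}$$

*Second factor.* Recall that $\epsilon_i\Delta_i$ is the test loss minus the training loss of pair $i$. For $x,y\in[0,1]$ we have $(x-y)_+\le x(1-y)$. Together with the AM–GM inequality, this gives

$$p_0:=\mathbb E[p\mid\mathcal F]\le\mathcal L(1-\mathcal L_{\rm emp})\le\Big(\frac{1+g}2\Big)^2,\qquad q_0:=\mathbb E[q\mid\mathcal F]\le\mathcal L_{\rm emp}(1-\mathcal L)\le\Big(\frac{1-g}2\Big)^2.$$

Let $\zeta_p=(\sqrt p-\sqrt{p_0})_+$, and define $\zeta_q$ in the same way. Given $\mathcal F$, the variable $p$ is an average of $n$ independent $[0,1]$-valued variables, so its conditional variance is at most $p_0/n$. If $p_0>0$, then $\zeta_p\le|p-p_0|/(2\sqrt{p_0})$. If $p_0=0$, then $\zeta_p=0$ almost surely. Thus $\|\zeta_p\|_2\le1/(2\sqrt n)$, and likewise for $\zeta_q$.

Write $\|X\|_C=\mathbb E[X^2\mid C]^{1/2}$. The conditional Minkowski inequality gives

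$$\sqrt P\le\tfrac12\|1+g\|_C+\|\zeta_p\|_C,\qquad\sqrt Q\le\tfrac12\|1-g\|_C+\|\zeta_q\|_C.$$

Since $|g|\le1$ and $T$ is a function of $C$,

$$\|1\pm g\|_C\le1\pm\mathbb E[g\mid C]+\big\|g-\mathbb E[g\mid C]\big\|_C\le1\pm\mathbb E[g\mid C]+\|g-T\|_C .$$

Therefore $\sqrt P+\sqrt Q\le1+M$, where $M=\|g-T\|_C+\|\zeta_p\|_C+\|\zeta_q\|_C$. As $g-T=-(\eta+\nu)$, we have $\|M\|_2\le\frac3{2\sqrt n}+\sqrt s$.

*Conclusion.* The first factor in (19) is at most one, so $|\mu|\le|\sqrt P-\sqrt Q|+M$. By (20),

$$\|\mu\|_2\le\sqrt{\bar I/\log2}+\frac3{2\sqrt n}+\sqrt s .$$

Substituting into (17) proves (2). ∎

### A.2 Proofs of Thm. 2.2 and Thm. 3.2

For Thm. 2.2, take $C=V_i=(W,\tilde Z)$. The weights determine $\mathcal L$, so $C$ determines $H$ and all $\Delta_i$. Thus $s=0$. The two bounds in (7) follow from (2) and from (16)–(17). Inequality (8) is (4), because $a_i=|2P_{S_i\mid W,\tilde Z}(S_i)-1|=|e^{\imath_i}-1|$.

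For the first choice in Thm. 3.2, $C$ determines

$$T=\frac2k\sum_{j=1}^k\ell(F'_j,Y'_j)-\frac1m\sum_{j\in U}(\Lambda_{j,0}+\Lambda_{j,1}).$$

Given $(\tilde Z,S,R)$, the two terms are independent and $T$ has mean $H$. The first term is an average of $k$ independent variables in $[0,2]$, so it is $k^{-1/2}$-subgaussian.

The second term is constant if $m=n$. Otherwise it is an average of $m$ draws without replacement from numbers in $[0,2]$. The expectation of a continuous convex function of such an average is at most its value under sampling with replacement [11, Thm. 4]. So this term is $m^{-1/2}$-subgaussian.

Hence $T$ is a pilot with the stated noise level. Since $S_i$ is independent of $(\tilde Z,Z',U)$, we also have $I(V_i;S_i)=f\text{-CMI}_i^{m,k}$. The second choice is an observer by definition. Lemma 1 applies in both cases. ∎

### A.3 Proof of Corollary 1

Write $\Delta=(\Delta_i)_{i\in[n]}$. It is a function of $(F,\tilde Z)$, so $K\le I(F,\tilde Z;S)=f\text{-CMI}$.

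Under the product of the laws of $\Delta$ and $S$, the variable $X=n^{-1/2}\sum_i\epsilon_i\Delta_i$ is centered and 1-subgaussian. With an independent standard normal $\xi$,

$$\mathbb E e^{X^2/3}=\mathbb E e^{\sqrt{2/3}\,\xi X}\le\mathbb E e^{\xi^2/3}=\sqrt3 .$$

The Donsker–Varadhan inequality then gives $n\,\mathbb E G^2\le3K+\frac32\log3\le3K+2$, as in [16]. By (15), $\mathbb E H^2=\mathbb E G^2$.

Using in turn the independence of the selectors, the chain rule, the Markov chain $(S,\Delta)-H-T^*$, and the capacity of the Gaussian channel,

$$J\le I(\Delta,T^*;S)=K+I(T^*;S\mid\Delta)\le K+I(T^*;H)\le K+\tfrac12\log(1+n\,\mathbb E H^2)\le K+\tfrac12\log(3K+3).$$

Inequality (11) with $s=1/n$ and Cauchy–Schwarz give the first part of (12). The tangent line at $K=1/2$ shows that $\log(3K+3)\le\frac23K+\frac65$. So $2J+\frac74\le\frac83K+3\le\frac83(K+2)$, which is the second part.

Finally, $\log(1+K)\le\sqrt K$ and $\frac12\log3\le\frac9{16}$ imply $\sqrt J\le\sqrt K+\frac34$. Substituting into (10) proves (13), because $\frac3{4\sqrt{\log2}}+\frac72<\frac92$. ∎

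### A.4 Proof of Proposition 1

In all constructions below the label is $0$, the predictions are binary, and the loss equals the prediction.

**Part 1.** Let the inputs be uniform on $[0,1]$, and let $R\sim\mathrm{Bernoulli}(p)$. Predict $0$ on the training inputs and $R$ elsewhere. Then $g=R$. If $R=0$, all predictions are zero and say nothing about $S$. If $R=1$, each $F_i$ reveals $S_i$ almost surely. The stated information values follow.

**Part 2.** Take a fixed predictor with population risk $1/2$. Then $b=0$ for the observer of Thm. 2.2, and $\mathbb E g^2=1/(4n)$.

**Table algorithms.** The following construction is used for Part 3 and for Thm. 3.3. The inputs are uniform on $[N]$. The seed contains a vector $A\in\{0,1\}^n$ and a background table $\xi\in\{0,1\}^N$. The output $W\in\{0,1\}^N$ has value $A_j$ at the $j$-th training input, with ties resolved by the first index, and agrees with $\xi$ elsewhere. The prediction at $x$ is $W_x$.

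Let $E_N$ be the event that all supersample and reference inputs are distinct. For fixed $n$ and $k$, its probability tends to one as $N\to\infty$.

**Part 3.** Fix $\rho\in(0,1)$ with $3-4\rho>c$. Let $n$ be large and even, and let $t=\lfloor n^{3/5}\rfloor$. Let $\xi$ consist of fair coins. Independently, draw $A$ as follows:

* with probability $1-\rho$ (type 1), uniformly among vectors with $n/2-t$ ones;
* with probability $\rho$ (type 2), uniformly among vectors with $n/2-3t$ ones.

Denote the law of $A$ by $\pi$, and condition on $E_N$. The likelihood of $W=w$ given $(\tilde Z,S)$ is $2^{n-N}\pi\big((w_{\tilde X_{i,S_i}})_{i}\big)$.

Let $\Omega$ be the event that $A$ has type 2 and exactly $n/2+t$ test predictions equal one. Define $\delta$ by

$$4\delta=\mathbb P(\Omega\mid E_N)=\rho\,2^{-n}\binom n{n/2+t}.$$

By Stirling's formula, uniformly over even $h\in[n/3,n]$ and $|j|\le3t$,

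$$\binom h{h/2-j}\Big/\binom h{h/2}=\exp\big(-2j^2/h+o(1)\big).\tag{21}$$

Since $t^2/n\gg\log n$, it follows that $\sqrt{\log(2/\delta)/(2n)}=(1+o(1))\,t/n$.

Let $d$ be the number of pairs whose two predictions differ. On $\Omega$, the number of pairs with predictions $(1,1)$ is $n/2-t-d/2$. Given $\Omega$, this number is hypergeometric with mean $(n/2-3t)(n/2+t)/n$. So $d$ has conditional mean $n/2+6t^2/n$ and variance $O(n)$. By Chebyshev's inequality, $|d-n/2|\le t$ with conditional probability $1-o(1)$.

Fix such an outcome of $(W,\tilde Z)$. A selector vector has positive likelihood exactly when it picks the prediction $1$ in $d/2$ of the differing pairs (type 1) or in $d/2-2t$ of them (type 2). By (21) and $t^3/n^2\to0$, the posterior odds of type 2 are

$$\frac\rho{1-\rho}\cdot\frac{\binom d{d/2-2t}}{\binom d{d/2}}\cdot\frac{\binom n{n/2-t}}{\binom n{n/2-3t}}=\frac\rho{1-\rho}\exp\Big(-\frac{8t^2}d+\frac{16t^2}n+o(1)\Big)=\frac\rho{1-\rho}+o(1).$$

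Under type 1, every selector is unbiased. Under type 2, the selectors of the differing pairs have advantage $4t/d$ and the others are unbiased. Therefore $\frac1n\sum_ia_i=(4\rho+o(1))\,t/n$.

Now choose $N$ so large that $E_N$ and $|\mathcal L-1/2|\le1/n$ both hold except with probability $\delta/2$. For large $n$, with probability at least $2\delta$ we then have $g\ge(3t-1)/n$ and

$$g-\frac1n\sum_ia_i\ge(3-4\rho-o(1))\frac tn>c\sqrt{\frac{\log(2/\delta)}{2n}}.\qquad∎$$

### A.5 Proof of Thm. 3.3

**Upper bound.** We always have $\Gamma\le1$. If $r\ge1$, then $w\le\frac5{2r}$ and $b^2\le2\kappa$. So (3) gives $\Gamma\le\frac1{4n}+2\kappa+\sqrt{5\kappa/r}$.

**Lower bound.** We use a table algorithm. Fix $\gamma\in(0,1]$, and let the seed contain a uniform sign $\Theta$. Given $\Theta$, all entries of $A$ and $\xi$ are independent Bernoulli variables. Those of $A$ have mean $\alpha=(1-\Theta\gamma)/2$, and those of $\xi$ have mean

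$$q=\begin{cases}(1+\Theta\gamma)/2,&k\le m,\\ 1/2,&k>m.\end{cases}$$

As $N\to\infty$, we have $\mathcal L-q\to0$ in probability. On $E_N$ we have $\mathcal L_{\rm emp}=\frac1n\sum_jA_j$. By Jensen's inequality,

$$\liminf_{N\to\infty}\mathbb E g^2\ge\mathbb E(q-\alpha)^2\ge\gamma^2/4.$$

To bound the information, condition on a value of $(\tilde Z,Z',U)$ in $E_N$. Let $O=(F_{U\setminus\{i\}},F')$ and $\tau=\mathbb E[\Theta\mid O]$. Given $\Theta$, the pairs and reference predictions in $O$ are mutually independent and are independent of $(F_i,S_i)$. In particular, $I(\Theta;O)$ is at most the sum of their individual informations about $\Theta$. These are as follows.

* If $k\le m$, flipping $\Theta$ exchanges $\alpha$ and $q$. A pair with a hidden uniform selector is therefore independent of $\Theta$. Each reference prediction carries information $\phi(\gamma)$.
* If $k>m$, reference predictions are independent of $\Theta$. A pair equals $(0,0)$ or $(1,1)$ with probabilities $(1\pm\Theta\gamma)/4$, and takes each other value with probability $1/4$. It carries information $\phi(\gamma)/2$.

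In both cases $I(\Theta;O)\le r\phi(\gamma)$. By Lemma 2, $\mathbb E\tau^2\le\min\{1,\,2r\gamma^2\log2\}$.

If the two entries of $F_i$ agree, then $a_i=0$. If they differ, the likelihoods of $F_i$ under the two values of $S_i$, given $O$, are $\mathbb E[q(1-\alpha)\mid O]$ and $\mathbb E[\alpha(1-q)\mid O]$. Their sum is at least $1/2$, and their difference has absolute value at most $\gamma|\tau|$. Hence $a_i\le2\gamma|\tau|$.

Using Lemma 2 and $2\log^22<1$, we conclude that

$$f\text{-CMI}^{m,k}_i\le4\min\{\gamma^2,r\gamma^4\}+\mathbb P(E_N^c)\log2 .$$

Choose $\gamma^2=\min\{1,\max\{\kappa/5,\sqrt{\kappa/(5r)}\}\}$. The first term is then at most $4\kappa/5$, so the information constraint holds for all large $N$. Thus $\Gamma\ge\gamma^2/4$. A fixed predictor with risk $1/2$ also gives $\Gamma\ge1/(4n)$. Together,

$$\Gamma\ge\frac1{20}\min\Big\{1,\max\Big\{\frac1n,\kappa,\sqrt{\frac\kappa r}\Big\}\Big\}\ge\frac1{60}\min\Big\{1,\frac1n+\kappa+\sqrt{\frac\kappa r}\Big\}.\qquad∎$$

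### A.6 Proof of Proposition 2

The upper bound is (3) with $s=1/n$.

For the lower bound, let $D_i=\epsilon_i\Delta_i\in\{-1,0,1\}$. The pair $(D_i,T^*)$ is a function of the training set, the test set, $R$ and $\nu$, so it is independent of $\epsilon_i$. Hence $a_i=0$ on $\{D_i=0\}$.

Given $D_i\ne0$, the sign $\Delta_i$ is independent of $(D_i,T^*)$, and $\epsilon_i=\Delta_iD_i$. On that event, $a_i=|\mathbb E[D_i\mid T^*,D_i\neq0]|$. It follows that $\mathbb E[a_i\mid T^*]=|\mathbb E[D_i\mid T^*]|$.

By order invariance, $\mathbb E[D_i\mid T^*]$ does not depend on $i$. Hence $B=|\mathbb E[G\mid T^*]|$, and $b^2\le\mathbb E G^2\le\mathbb E g^2+1/(4n)$. ∎

### A.7 Proof of Thm. 3.4

**Lemma 3.** *Let $Z\sim\mathcal D^n$ and $Z_0\sim\mathcal D$ be independent, and let $h(Z,z)\in[0,1]$ be measurable. Put $L(Z)=\mathbb E[h(Z,Z_0)\mid Z]$ and $\beta_i^2=\mathbb E\big(h(Z,Z_i)-h(Z^{(i)},Z_i)\big)^2$. Then*

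$$\mathbb E\Big(L(Z)-\frac1n\sum_ih(Z,Z_i)\Big)^2\le\frac3{4n}+\frac3n\sum_i\beta_i^2 .$$

*Proof.* Let $\mathsf E_i$ denote integration over $Z_i$, and let $\mathsf D_i=\mathrm{Id}-\mathsf E_i$. These are commuting orthogonal projections in $L^2$. For fixed $z$, define

$$\psi(Z,z)=L(Z)-h(Z,z),\qquad h_i(Z_{-i},z)=\mathsf E_ih(Z,z),\qquad\psi_i(Z_{-i},z)=\mathsf E_i\psi(Z,z).$$

Put $Q_i=\psi_i(Z_{-i},Z_i)$ and $e_i=h_i(Z_{-i},Z_i)-h(Z,Z_i)$. Then

$$L(Z)-h(Z,Z_i)=Q_i+\mathsf D_iL+e_i .\tag{22}$$

Given $Z$, the mean of $h(Z^{(i)},Z_i)$ is $h_i(Z_{-i},Z_i)$. Also, $(Z^{(i)},Z_i)$ has the same law as $(Z,Z_0)$. With $c_i=\|\mathsf D_i\psi(Z,Z_0)\|_2$, two orthogonal decompositions give

$$\beta_i^2=\|e_i\|_2^2+\|\mathsf D_ih(Z,Z_0)\|_2^2=\|e_i\|_2^2+\|\mathsf D_iL\|_2^2+c_i^2 .\tag{23}$$

The second decomposition uses $\mathbb E[\mathsf D_i\psi(Z,Z_0)\mid Z]=0$.

Given $Z_{-i}$, the variable $Q_i$ is centered and lies in an interval of length one. So $\mathsf D_iQ_i=Q_i$ and $\mathbb E Q_i^2\le1/4$. For $j\ne i$, we have $\|\mathsf D_jQ_i\|_2=\|\mathsf E_i\mathsf D_j\psi(Z,Z_0)\|_2\le c_j$. Therefore

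$$\mathbb E[Q_iQ_j]=\mathbb E[(\mathsf D_iQ_i)(\mathsf D_jQ_j)]=\mathbb E[(\mathsf D_jQ_i)(\mathsf D_iQ_j)]\le c_ic_j .$$

Consequently $\|\frac1n\sum_iQ_i\|_2^2\le\frac1{4n}+\frac1n\sum_ic_i^2$. Average (22) over $i$, apply $(x+y+z)^2\le3(x^2+y^2+z^2)$ and Jensen's inequality, and use (23). ∎

**The positive statement.** Apply Lemma 3 to $h(z,(x,y))=\mathbb E_R\,\ell(f(z,x,R),y)$. Its left-hand side is then $\mathbb E(\mathbb E[g\mid\tilde Z_S])^2$.

Let $\mathcal G_i=\sigma(\tilde Z,S_{-i})$, and let $S^{i\leftarrow c}$ be $S$ with its $i$-th bit set to $c$. The variable

$$d_i=\mathbb E[\epsilon_i(2\Lambda_{i,0}-1)\mid\mathcal G_i]=h(\tilde Z_{S^{i\leftarrow0}},\tilde Z_{i,0})-h(\tilde Z_{S^{i\leftarrow1}},\tilde Z_{i,0})$$

satisfies $\mathbb E d_i^2=\beta_i^2$. The factor $2\Lambda_{i,0}-1$ lies in $[-1,1]$ and is determined by $(F_i,\tilde Z)$. By Jensen's inequality and Lemma 2,

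$$\beta_i^2\le\mathbb E\big(\mathbb E[\epsilon_i\mid F_i,\mathcal G_i]\big)^2\le2I(F_i;S_i\mid\tilde Z,S_{-i}).$$

This proves the stated bound.

**The counterexample.** Let the inputs be uniform on $[0,1]$, let all labels be zero, and use the 0-1 loss. Let $R$ be a fair bit. Predict $1-R$ on the training inputs and $R$ elsewhere. Then $g=2R-1$, so $g^2=1$. Almost surely the inputs are distinct, and then $F_i$ is a function of $R\oplus S_i$. This bit is independent of $(\tilde Z,S)$, so $\mathcal E=0$. ∎

### A.8 Proof of Corollary 2

Let $C=(W,\tilde Z)$ and $t=\log(2/\delta)/n$. Given $\mathcal F$, each test loss has variance at most $\mathcal L$. Bernstein's moment bound therefore gives

$$\log\mathbb E[e^{3\lambda\eta}\mid\mathcal L]\le\frac{9\lambda^2\mathcal L/n}{2(1-|\lambda|/n)},\qquad|\lambda|<n .$$

By (18), $g-\mu=\frac23\mathbb E[3\eta\mid C]+\frac13(-3\eta)$. Since $C$ determines $\mathcal L$, Jensen's inequality and convexity give the same bound for $\log\mathbb E[e^{\lambda(g-\mu)}\mid\mathcal L]$.

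Apply the resulting Bernstein tail bound to $g-\mu$, and the usual one to $\mathcal L_{\rm test}$. With probability at least $1-\delta$, both

$$g-\mu\le3\sqrt{2\mathcal Lt}+t\le\frac{\mathcal L}4+19t\qquad\text{and}\qquad\mathcal L_{\rm test}\le\mathcal L+\sqrt{2\mathcal Lt}+\frac t3\le2\mathcal L+t .$$

Next, $|\Delta_i|a_i\le\Delta_i^2/8+2a_i^2\le(\Lambda_{i,0}+\Lambda_{i,1})/8+4\phi(a_i)$. By the identity in (16),

$$\mu\le\tfrac18(\mathcal L_{\rm emp}+\mathcal L_{\rm test})+4\hat I .$$

Combining these three inequalities gives $\frac12\mathcal L\le\frac98\mathcal L_{\rm emp}+4\hat I+\frac{153}8t$, which implies the claim. ∎
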